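\documentclass{ifacconf}
\usepackage[comma]{natbib}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Rot}{Rot}
\DeclareMathOperator{\sat}{sat}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\begin{document}
\begin{frontmatter}
\title{An obstruction to tame Lyapunov functions in reach-and-avoid controller designs for car-like vehicles}
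\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The reach-and-avoid controller of Lanza and Braun evaluates a Lyapunov function online. For the unicycle a trigonometric polynomial suffices. We show that this does not extend to a car with bounded steering. Suppose that the heading changes at most in proportion to the distance travelled and that sideways motion is excluded. Let the target fix the position, leave the heading free, and confine all other plant and controller states to a compact convex polytope. If a locally Lipschitz function is positive definite with respect to the target, does not increase along a continuous time-invariant closed loop, and is tame (o-minimal, for instance polynomial, analytic, or a standard neural network), then spurious equilibria accumulate at the target. For a point polytope and polynomials with fixed quadratic bounds, accuracy $\delta$ requires degree at least of order $1/\delta$. For analytic vehicles with acceleration inputs, a rank test decides locally, at regular points, whether a tame function exists. The obstruction is not topological, since the car has a globally stabilizing $C^1$ feedback with a $C^1$ Lyapunov function.
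\end{abstract}
\end{frontmatter}

\section{Introduction}

Steering a vehicle to a target while keeping it away from obstacles is often split into two layers. One layer moves a reference point, and the other keeps the vehicle close to it. Reference governors, cf.~\cite{garone}, couple the layers through forward invariant sets. In the design of \cite{lanza}, a hybrid virtual system generates the reference, and its speed is scaled by the gap between a safe threshold and the current value of a Lyapunov function. The plant enters through Assumption~3 of that paper. It asks for a locally Lipschitz feedback and a $C^1$ Lyapunov function for the set of rest states with a prescribed output. Since this function is part of the controller, one needs a formula for it. For the unicycle, \cite{lanza} use a formula which is polynomial in the position, the velocities, and the sine and cosine of the heading. It is natural to look for such a formula for a car.

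Obstructions to continuous stabilization of a point are due to \cite{brockett}, \cite{kz} and \cite{coron90}. They were extended to compact sets by \cite{mansouri}, \cite{kk} and \cite{kvalheim}; see \cite{desa} and \cite{jongeneel} for recent developments. When the heading is free, the target is a circle, and the tests based on the Euler characteristic give no information. Moreover, all these conditions concern arbitrary continuous feedback laws, so they do not distinguish simple Lyapunov functions from complicated ones.

On the constructive side, \cite{bloch} stabilize, by smooth feedback, equilibrium manifolds whose dimension is the number of nonholonomic constraints. Smaller targets can be reached with time-varying feedback, cf.~\cite{coron92,gz}, or through coordinates which are singular at the target, as done for the car by \cite{todorovski}.

Stable systems without analytic or polynomial Lyapunov functions are given in \cite{bacciotti}, \cite{ahmadi} and \cite{liu}, for example. These are the closest results to ours that we know. Each concerns a specially designed vector field and one class of functions.

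In this paper we prove an obstruction which holds for a standard plant, for all continuous time-invariant feedback laws, and for all o-minimal classes of functions at once. It excludes strict Lyapunov functions as well as weak ones combined with an invariance principle. It applies to vehicles which can neither turn on the spot nor move sideways, provided that the states other than position and heading have a compact convex polytope as their target. The proof combines the degree argument behind Brockett's condition with the fact that small level sets of a tame function are almost parallel to its zero set at most points. This fact is a variant of Thom's $a_f$ condition, cf.~\cite{loi}, and we prove the uniform version needed here.

Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:obstruction} derives the obstruction and a lower bound on the degree of polynomial Lyapunov functions. Section~\ref{sec:vehicles} shows that the obstruction is locally exact for analytic vehicles with acceleration inputs. Section~\ref{sec:car} treats the car and constructs a Lyapunov function for it which is not tame. Open questions are collected at the end.

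\textbf{Notation.}
The Euclidean norm is $\|\cdot\|$, the distance to a set $A$ is $\|\cdot\|_A$, and $|S|$ is the Lebesgue measure of $S$. For a locally Lipschitz function $V$, the Clarke subdifferential $\partial V(x)$ is the convex hull of all limits of gradients at points tending to $x$. Any null set may be omitted in this definition, and $\partial V$ is compact valued and upper semicontinuous, see \cite{clarke}. We write $XV$ for the derivative of $V$ along a vector field $X$, and $\Rot(\psi)$ for the planar rotation by $\psi$. Smooth means $C^\infty$. The class $\cK_\infty$ consists of the homeomorphisms of $\R_{\ge0}$.

\section{Problem formulation}\label{sec:problem}

We consider a plant in closed loop with a set-point controller,
\begin{equation}\label{eq:loop}
\dot x=F(x),\qquad x=(z,y,\theta)\in\R^p\times\R^l\times\R^k,
\end{equation}
where $p,k\ge1$ and $l\ge0$. Here $z$ is the output, with its set-point shifted to zero. The states $\theta$ are left free, like the heading of a vehicle. The vector $y$ collects all other states, including those of a dynamic controller. Given a nonempty compact convex polytope $Y\subset\R^l$, for instance $Y=\{0\}$, we set
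\[
e:=(z,y),\qquad A:=\{0\}\times Y,\qquad \cA:=A\times\R^k .
\]
The target is $\cA$, and a zero of $F$ outside $\cA$ is called a \emph{spurious equilibrium}. Subscripts denote components, as in $F_e=(F_z,F_y)$. Our analysis takes place on
\[
\cU:=\{e \mid \|e\|_A<\bar r\}\times\Theta ,
\]
where $\bar r\in(0,1]$ and $\Theta\subset\R^k$ is a bounded open cube. Both may be arbitrarily small.

\begin{assumption}[Car-like motion]\label{as:car}
The field $F$ is continuous on $\cU$. There are $K\ge1$ and a unit vector $b\in\R^p$ such that, on $\cU$,
\begin{equation}\label{eq:carlike}
\|F_z\|+\|F_\theta\|\le K\|F_z-\lambda b\|\qquad\forall\,\lambda\ge0 .
\end{equation}
\end{assumption}

Thus $\theta$ only changes while $z$ moves, and $z$ does not move in directions close to $b$. Nothing is required of $F_y$.

\begin{definition}[Certificate]\label{def:cert}
Fix $\alpha_1,\alpha_2\in\cK_\infty$ with $\alpha_1\le\alpha_2$, and let $\delta\ge0$. A locally Lipschitz function $V:\cU\to\R$ is a \emph{$\delta$-certificate} for $F$ if
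\begin{gather}
\alpha_1(\|e\|_A)\le V(x)\le\alpha_2(\max\{\|e\|_A,\delta\})\quad\text{on }\cU,\label{eq:bounds}\\
\langle\nabla V(x),F(x)\rangle\le0\quad\text{for a.e. $x$ with }\|e\|_A>\delta .\label{eq:weak}
\end{gather}
\end{definition}

For continuous $F$, inequality \eqref{eq:weak} implies
\begin{equation}\label{eq:clarke}
\langle\xi,F(x)\rangle\le0\qquad\forall\,\xi\in\partial V(x),\ \|e\|_A>\delta .
\end{equation}

\begin{remark}
If $\cA$ is the set of rest states with output zero, then \cite[As.~3]{lanza} provides a $0$-certificate and excludes spurious equilibria. Definition~\ref{def:cert} asks for less, namely for forward invariance of sublevel sets down to the accuracy $\delta$. \hfill$\diamond$
\end{remark}

Next we specify the functions under consideration. An o-minimal structure is a collection of subsets of the spaces $\R^j$, called definable sets. It contains the semialgebraic sets, it is closed under Boolean operations, products and projections, and its subsets of $\R$ are finite unions of points and intervals. A map is definable if its graph is.

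\begin{definition}[Tameness]
A function is \emph{tame} if it is definable in some o-minimal structure. A family $\cV=\{V_\pi\}$ with a finite-dimensional parameter $\pi$ is tame if $(\pi,x)\mapsto V_\pi(x)$ is tame.
\end{definition}

Every function which is analytic near $\overline\cU$ is tame on $\cU$. So is every finite expression built from such functions by arithmetic operations, real powers, $\exp$, $\log$, $\min$ and $\max$, see \cite{ddm}. The polynomials of a given degree in $(e,\cos\theta,\sin\theta)$ form a tame family. The same holds for neural networks of a given architecture with these inputs and ReLU, tanh or softplus activations. In contrast, $\|e\|^2(2+\sin\log\|e\|)$ is not tame near $e=0$.

We use the following facts. The first two are in \cite{vdd}. The third is \cite[Thm.~5.8]{davis}, which builds on \cite{bolte}.
\begin{enumerate}[(T1)]
\item In a definable family of subsets of $\R$, the number of connected components is bounded. In a definable family of real functions of one variable, each domain splits into a bounded number of points and of intervals on which the function is $C^1$ and monotone.
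\item A definable family of nonempty sets has a definable selection.
\item If $V$ is tame and locally Lipschitz and $\gamma$ is an absolutely continuous curve, then for almost all $t$ we have $(V\circ\gamma)'(t)=\langle\xi,\gamma'(t)\rangle$ for all $\xi\in\partial V(\gamma(t))$.
\end{enumerate}
Sets described by first-order formulas in definable data, such as the graph of $\partial V$, are definable and hence measurable.

\begin{problem}\label{prob}
Determine
\begin{enumerate}[(i)]
\item whether a closed loop satisfying Assumption~\ref{as:car} can have a tame $0$-certificate and no spurious equilibria;
\item whether one tame family can achieve every accuracy $\delta>0$ for such loops, and what degree polynomials need;
\item which nonholonomic vehicles are affected; and
\item whether the answer to (i) changes without tameness.
\end{enumerate}
\end{problem}

Items (i) and (ii) are addressed in Section~\ref{sec:obstruction}, item (iii) in Section~\ref{sec:vehicles}, and item (iv) in Section~\ref{sec:car}.

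\section{Spurious equilibria under tame certificates}\label{sec:obstruction}

We first freeze $\theta$ and obtain a spurious equilibrium, unless the level sets of $V$ are steep somewhere in the slice. We then bound the steep parts of tame functions and combine the two steps.

\subsection{Freezing the free states}

For a weight $M>0$, consider the convex body
\[
\cB:=\{(z,y)\mid \|z\|\le\tfrac1{2K},\ \|y\|\le M\}
\]
with support function $\|\xi_e\|_*:=\frac1{2K}\|\xi_z\|+M\|\xi_y\|$. We call $x\in\cU$ \emph{steep} if some $\xi\in\partial V(x)$ satisfies $\|\xi_e\|_*\le\|\xi_\theta\|$, and we put
\[
S:=\{(\theta,V(e,\theta))\mid (e,\theta)\text{ is steep}\}\subset\Theta\times\R .
\]
Away from steep points, the effect of $F_\theta$ on $V$ can be reproduced by a change of $F_e$ which is too small to create sideways motion.

\begin{lemma}\label{lem:freeze}
Let Assumption~\ref{as:car} hold and let $V$ be a $\delta$-certificate for $F$. Suppose that
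\[
\alpha_2(\delta)<c_-<\alpha_1(r),\qquad \alpha_2(r)<c_+<\alpha_1(\bar r),
\]
and that $\theta\in\Theta$ satisfies $(\theta,c)\notin S$ for all $c\in[c_-,c_+]$. Then $F(e,\theta)=0$ for some $e$ with $\|e\|_A=r$.
\end{lemma}

\begin{pf}
We keep $\theta$ fixed and omit it from the arguments. The set $\partial V$ remains the subdifferential in all variables. By \eqref{eq:bounds}, the sets $\{V\le c_+\}$ and $\Omega:=\{c_-\le V\le c_+\}$ are compact. Moreover, $\Omega$ contains $\Sigma:=\{\|e\|_A=r\}$ and lies in $\{\|e\|_A>\delta\}$.

Let $\eta>0$. For $e\in\Omega$ and $\xi\in\partial V(e)$ we have $\|\xi_\theta\|<\|\xi_e\|_*$. Hence \eqref{eq:clarke} gives
\[
\langle\xi_e,F_e\rangle-(\|F_\theta\|+\eta)\|\xi_e\|_*\le-\eta\|\xi_e\|_*<0 .
\]
The left side is the minimum of $\langle\xi_e,G\rangle$ over $G\in F_e+(\|F_\theta\|+\eta)\cB$. By the minimax theorem, one such $G$ satisfies $\langle\xi_e,G\rangle<0$ for all $\xi\in\partial V(e)$. The same vector works near $e$ if $\eta$ is replaced by $2\eta$. Both conditions on $G$ are convex. A partition of unity therefore yields a smooth, compactly supported field $G$ on $\R^{p+l}$ such that, on $\Omega$,
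\begin{equation}\label{eq:G}
G\in F_e+(\|F_\theta\|+2\eta)\cB,\qquad\max_{\xi\in\partial V}\langle\xi_e,G\rangle<0 .
\end{equation}

Let $\varphi_t$ be the flow of $G$. By compactness, $V$ decreases along it at a uniform rate in $\Omega$. Thus $\varphi_t(e)\ne e$ for all $e\in\Sigma$ and $t>0$, and there is $T>0$ with
\[
\varphi_T(\Sigma)\subset\{V\le c_-\}\subset\{\|e\|_A<r\}.
\]
The maps $e\mapsto(e-\varphi_t(e))/t$ connect $-G$ to $e\mapsto(e-\varphi_T(e))/T$ without zeros on $\Sigma$. Since $\{\|e\|_A<r\}$ is convex, we can then move $\varphi_T(e)$ along a segment to a fixed point of $A$, again without zeros. As $\Sigma$ bounds a convex body, $-G/\|G\|$ maps $\Sigma$ to the unit sphere with degree one, and so it is onto. Hence $G(e_\eta)=\lambda_\eta(b,0)$ for some $e_\eta\in\Sigma$ and $\lambda_\eta>0$.

Let $\eta\to0$. By \eqref{eq:G}, a subsequence of $(e_\eta,\lambda_\eta)$ converges to a pair $(e,\lambda)$ with $e\in\Sigma$, $\lambda\ge0$ and
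\begin{equation}\label{eq:limit}
\lambda(b,0)\in F_e(e)+\|F_\theta(e)\|\,\cB .
\end{equation}
At this point \eqref{eq:carlike} gives $\|F_z\|+\|F_\theta\|\le\frac12\|F_\theta\|$, so that $F_z=0$ and $F_\theta=0$. Now \eqref{eq:limit} gives $F_y=0$. \hfill$\qed$
\end{pf}

For polynomials this already leads to an explicit bound.

\begin{proposition}\label{prop:poly}
Let Assumption~\ref{as:car} hold with $Y=\{0\}$ and $\bar r=1$. Let $V$ be a polynomial of degree at most $D$ in $e$ and a trigonometric polynomial of degree at most $D$ in each $\theta_j$. Suppose that, with $a_1>0$,
\[
a_1\|e\|^2\le V(e,\theta)\le a_2\|e\|^2\qquad\forall\,\|e\|\le1,\ \theta\in\R^k .
\]
If \eqref{eq:weak} holds for some $\delta>0$ and $F$ has no zero in $\cU$ with $\|e\|>\delta$, then
\[
D\ge\frac{a_1^2}{2K\sqrt k\,a_2^2}\cdot\frac1\delta .
\]
\end{proposition}

\begin{pf}
Take $M=1/(2K)$ and $t_0:=a_1/(2K\sqrt k\,Da_2)\le\frac12$. For a unit vector $\hat e$, the function $P(t):=V(t\hat e,\theta)/t^2$ is a polynomial with $a_1\le P\le a_2$ on $[-1,1]$. Bernstein's inequality for $P-a_2/2$ gives $|P'|\le Da_2$ on $[-\frac12,\frac12]$. For $0<t<t_0$ we obtain, at $e=t\hat e$,
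\[
\|\nabla_eV\|\ge(t^2P)'\ge2a_1t-Da_2t^2\ge a_1t .
\]
Bernstein's inequality for trigonometric polynomials gives $\|\nabla_\theta V\|\le\sqrt k\,Da_2t^2<a_1t/(2K)$. So no point with $0<\|e\|<t_0$ is steep.

Suppose that $\delta<t_0a_1/a_2$. Then there are $r$ and $c_\pm$ with
\[
a_2\delta^2<c_-<a_1r^2\le a_2r^2<c_+<a_1t_0^2 .
\]
Lemma~\ref{lem:freeze} with $\alpha_i(t)=a_it^2$ gives a zero of $F$ with $\|e\|=r>\delta$. Hence $\delta\ge t_0a_1/a_2$, which is the claim. \hfill$\qed$
\end{pf}

\subsection{Steep points of tame functions}

General tame functions satisfy no Bernstein inequality, and they can have steep points on every level. However, the steep points on one small level occupy few slices. We call $c$ a \emph{critical value} if $V(x)=c$ and $0\in\partial V(x)$ for some $x$.

\begin{lemma}\label{lem:steep}
Let $\cV$ be a tame family of locally Lipschitz functions on $\cU$, and let $K\ge1$. There are $N\in\N$ and $C>0$ such that the following holds for all $V\in\cV$ and $M>0$.
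\begin{enumerate}[(i)]
\item $V$ has finitely many critical values.
\item For each $\theta$, the set $\{c\mid(\theta,c)\in S\}$ has at most $N$ connected components.
\item If $c$ is not a critical value and $\|z\|\le r$ on $\{V=c\}$, then $S_c:=\{\theta\mid(\theta,c)\in S\}$ satisfies $|S_c|\le C(r+1/M)$.
\end{enumerate}
\end{lemma}

\begin{pf}
(i) Otherwise the critical values contain an interval. By (T2) and (T1), there is a $C^1$ curve $\gamma$ on a subinterval with $V(\gamma(c))=c$ and $0\in\partial V(\gamma(c))$. Then (T3) gives $1=0$.

(ii) These sets form a definable family with parameters $(\pi,M,\theta)$, so (T1) applies.

(iii) By (T2), we select for $\theta\in S_c$ a steep point $(e(\theta),\theta)$ on the level $c$, definably in $(\pi,M,c,\theta)$. Apply (T1) and (T3) to $V(e(\theta),\theta)=c$ on lines parallel to the axes. By Fubini's theorem, for almost every $\theta\in S_c$,
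\[
\xi_{\theta_j}=-\langle\xi_e,\partial_je(\theta)\rangle\qquad\forall\,j,\ \forall\,\xi\in\partial V(e(\theta),\theta).
\]
Take a $\xi$ which witnesses steepness. Then $\xi_e\ne0$, since otherwise $\xi=0$ and $c$ would be critical. Furthermore,
\[
\tfrac1{2K}\|\xi_z\|+M\|\xi_y\|\le\|\xi_z\|\sum_j\|\partial_jz\|+\|\xi_y\|\sum_j\|\partial_jy\| .
\]
So $\sum_j\|\partial_jz\|\ge\frac1{2K}$ or $\sum_j\|\partial_jy\|\ge M$. In both cases
\begin{equation}\label{eq:one}
1\le\sum_j\Big(2K\|\partial_jz(\theta)\|+\tfrac1M\|\partial_jy(\theta)\|\Big).
\end{equation}
By (T1), on each line parallel to an axis every component of $e(\cdot)$ has at most $N'$ monotone pieces, with $N'$ independent of all parameters. Along such a line, $|\partial_jz_i|$ therefore integrates to at most $2N'r$, and $|\partial_jy_i|$ to at most $N'(\operatorname{diam}Y+2)$. Integrating \eqref{eq:one} over $S_c$ proves the claim. \hfill$\qed$
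\end{pf}

\subsection{The obstruction}

We can now state the main result. It gives negative answers to the existence questions in items (i) and (ii) of Problem~\ref{prob}.

\begin{theorem}\label{thm:main}
Let $\cV$ be a tame family of locally Lipschitz functions on $\cU$. Fix $\alpha_1,\alpha_2$ as in Definition~\ref{def:cert}, $K\ge1$ and $\varepsilon>0$. Then there is $\delta>0$ with the following property. If $F$ satisfies Assumption~\ref{as:car} with constant $K$ and has a $\delta$-certificate in $\cV$, then for every $\theta\in\Theta$ outside a set of measure at most $\varepsilon$ there is $e$ with
\[
F(e,\theta)=0,\qquad\delta<\|e\|_A<\varepsilon .
\]
\end{theorem}

\begin{pf}
Take $N$ and $C$ from Lemma~\ref{lem:steep}. Choose $0<r_0<\min\{\bar r,\varepsilon\}$ with $2C(N+2)r_0\le\varepsilon$, and set
\[
M:=1/r_0,\quad r_{j+1}:=\alpha_2^{-1}\big(\tfrac12\alpha_1(r_j)\big),\quad\delta:=r_{N+2}.
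\]
The radii $r_j$ decrease strictly. Let $V\in\cV$ be a $\delta$-certificate for $F$. By Lemma~\ref{lem:steep}(i), we can pick noncritical values
\[
c_j\in\big(\alpha_2(r_{j+1}),\alpha_1(r_j)\big),\qquad j=0,\dots,N+1 .
\]
They decrease strictly, and $\|z\|\le r_0$ on each level $\{V=c_j\}$. By Lemma~\ref{lem:steep}(iii), the union of the sets $S_{c_j}$ has measure at most $\varepsilon$.

Let $\theta$ lie outside this union. The set $\{c\mid(\theta,c)\in S\}$ contains none of the $c_j$ and has at most $N$ components. It therefore misses one of the $N+1$ intervals $[c_j,c_{j-1}]$. Lemma~\ref{lem:freeze} with $c_-=c_j$, $c_+=c_{j-1}$ and $r=r_j$ gives a zero of $F(\cdot,\theta)$ with $\|e\|_A=r_j\in(\delta,\varepsilon)$. \hfill$\qed$
\end{pf}

\begin{corollary}\label{cor:main}
Let $F$ satisfy Assumption~\ref{as:car} and have a tame $0$-certificate. Then for almost every $\theta\in\Theta$ there are spurious equilibria $(e_i,\theta)$ with $\|e_i\|_A\to0$. In particular, $\cA$ is not attractive.
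\end{corollary}

\begin{pf}
A $0$-certificate $V$ is a $\delta$-certificate for every $\delta$. Apply Theorem~\ref{thm:main} to $\cV=\{V\}$ with $\varepsilon=2^{-i}$, and use the Borel--Cantelli lemma. \hfill$\qed$
\end{pf}

\begin{remark}
The feedback need not be tame, and $\delta$ in Theorem~\ref{thm:main} depends on it only through $K$. Once $\alpha_1,\alpha_2$ and a polynomial degree or a network architecture are fixed, no choice of coefficients and feedback achieves an accuracy below this $\delta$. Discontinuous and time-varying feedback laws are not covered. \hfill$\diamond$
\end{remark}

\section{Lyapunov based feedback laws for nonholonomic vehicles}\label{sec:vehicles}

We turn to item (iii) of Problem~\ref{prob} and consider vehicles with acceleration inputs,
\begin{equation}\label{eq:vehicle}
\dot q=g(q)w,\qquad\dot w=u,\qquad q=(z,\theta),\quad w\in\R^m ,
\end{equation}
where $g$ is real analytic with rank $m$. Here $y=w$ and $Y=\{0\}$, so $\cA$ is the set of all rest states with output zero. Let $g_z$ denote the first $p$ rows of $g$. We call $\theta_0$ \emph{regular} if $\rank g_z(0,\theta)$ is constant near $\theta_0$. Regular points form an open dense set.

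\begin{theorem}\label{thm:rank}
Consider \eqref{eq:vehicle}, let $\theta_0$ be regular, and put $q_0=(0,\theta_0)$. The following are equivalent.
\begin{enumerate}[(i)]
\item Near the rest state at $q_0$ there are a continuous feedback without spurious equilibria and a tame $0$-certificate, for some $\alpha_1,\alpha_2$.
\item Near this state there are an analytic feedback and an analytic $V$ with $V=0$ on $\cA$, and with $V>0$ and $\dot V<0$ outside $\cA$.
\item $\rank g_z(q_0)=p$ or $\rank g_z(q_0)<m$.
\end{enumerate}
\end{theorem}

\begin{pf}
(ii)$\Rightarrow$(i). Restrict $V$ to a smaller set $\cU$. There it is tame, and $\alpha_1,\alpha_2$ exist by compactness.

(i)$\Rightarrow$(iii). Otherwise $\rank g_z(q_0)=m<p$. Let $b$ be a unit vector orthogonal to the range of $g_z(q_0)$. There is $c>0$ with $\|g_z(q)w-\lambda b\|\ge c\|w\|$ for all $w$ and $\lambda$ at $q=q_0$. This holds with $c/2$ for $q$ near $q_0$. So Assumption~\ref{as:car} holds on a small set $\cU$ for every continuous feedback, and Corollary~\ref{cor:main} contradicts (i).

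(iii)$\Rightarrow$(ii). We first find $V_1(q)$ such that $h:=g^\top\nabla V_1$ vanishes exactly for $z=0$. If the rank is $p$, take $V_1=\|z\|^2$. If the rank is less than $m$, regularity gives an analytic $v(\theta)\ne0$ with $g_z(0,\theta)v(\theta)=0$. The field $X:=gv$ satisfies $X_z=O(\|z\|)$ and $X_\theta(q_0)\ne0$. Take
\[
V_1=\big(1+L\langle X_\theta(q_0),\theta-\theta_0\rangle\big)\|z\|^2 .
\]
For large $L$, and then on a small neighborhood of $q_0$, we have $V_1\ge\frac12\|z\|^2$ and $XV_1\ge\|z\|^2$. Hence $h\ne0$ for $z\ne0$. In both cases we apply backstepping, with
\[
V=V_1+\tfrac12\|w+h\|^2,\qquad u=-\tfrac{\partial h}{\partial q}\,gw-2h-w .
\]
This gives $\dot V=-\|h\|^2-\|w+h\|^2$. \hfill$\qed$
\end{pf}

\begin{remark}
Condition (iii) says that the output can move in all directions, or that the vehicle can move while the output stands still. The unicycle of \cite{lanza} is of the second kind, with $\rank g_z=1<m=2$. The theorem concerns the Lyapunov inequalities near one point. It does not assert that solutions stay near that point or that a global design exists. \hfill$\diamond$
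\end{remark}

\section{Illustration for a car}\label{sec:car}

Consider a car with position $z\in\R^2$, heading $\theta$, steering curvature $\kappa$, speed $w_1$ and steering rate $w_2$,
\begin{equation}\label{eq:car}
\dot z=w_1\begin{bmatrix}\cos\theta\\ \sin\theta\end{bmatrix},\quad\dot\theta=\kappa w_1,\quad\dot\kappa=w_2,\quad\dot w=u .
\end{equation}

\subsection{Tame certificates}

Let $y$ consist of $\kappa$, $w$ and any controller states, and let $Y$ be any nonempty compact convex polytope. Then $|\kappa|\le\bar\kappa$ on $\cU$ for some $\bar\kappa$. Let $\Theta=(\theta_0-\frac\pi4,\theta_0+\frac\pi4)$ and $b=(-\sin\theta_0,\cos\theta_0)$. Since $\|\dot z-\lambda b\|\ge|w_1|/\sqrt2$, Assumption~\ref{as:car} holds with $K=\sqrt2(1+\bar\kappa)$ for every continuous time-invariant controller. By Corollary~\ref{cor:main}, no such controller makes $\cA$ attractive and has a tame $0$-certificate.

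In particular, \cite[As.~3]{lanza} with the output $(z,\kappa)$ cannot be satisfied by a function which is tame near the target. For $Y=\{0\}$, Proposition~\ref{prop:poly} reads $D\ge a_1^2/(4\sqrt2\,a_2^2\,\delta)$.

\begin{remark}
The obstruction persists if only the position is regulated and the steering has hard stops. Let the steering rate be an input, so that $y=(\kappa,w_1)$, and let $Y=[-\kappa_{\max},\kappa_{\max}]\times\{0\}$. Suppose that a continuous closed loop and a tame $C^1$ $0$-certificate are given only for $|\kappa|\le\kappa_{\max}$, with $\kappa\dot\kappa\le0$ at the stops. Evaluate both at the saturated value $\sat\kappa$. Then subtract $\kappa-\sat\kappa$ from $\dot\kappa$ and add $L|\kappa-\sat\kappa|$ to $V$, where $L>\sup|\partial_\kappa V|$ after shrinking $\cU$. For $\kappa>\kappa_{\max}$ the new derivative of $V$ is at most $(L-\partial_\kappa V)F_\kappa\le0$, evaluated at the stop, and the other side is symmetric. There are no equilibria beyond the stops. Corollary~\ref{cor:main} thus gives equilibria with $z\ne0$, at which the car is parked in the wrong place. \hfill$\diamond$
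\end{remark}

\subsection{A Lyapunov function which is not tame}

The previous statements would be empty if the car had no continuous stabilizing feedback at all. The next result rules this out and settles item (iv) of Problem~\ref{prob}. We take $e=(z,\kappa,w)$ and $Y=\{0\}$.

\begin{theorem}\label{thm:wild}
For \eqref{eq:car} there are a $C^1$ feedback $u(x)$ and a $C^1$ function $V$, both $2\pi$-periodic in $\theta$, and $\alpha_1,\alpha_2\in\cK_\infty$ such that, on $\R^6$,
\[
\alpha_1(\|e\|)\le V\le\alpha_2(\|e\|),\qquad\dot V\le-V .
\]
\end{theorem}

By translation in $z$, this gives the inequalities of \cite[As.~3]{lanza} for all set-points with straight wheels. By Corollary~\ref{cor:main}, $V$ is not tame near any point of $\cA$.

The construction stores a clock $s$ in the magnitude of $w$ and generates Lie brackets by oscillations in $s$. Its ingredients come from highly oscillatory control \citep{sussmann}, convex integration \citep{gromov}, and the observation of \cite{coronpraly} that integrators can help stabilization.

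We write $a=(z,\kappa)$ and $q=(a,\theta)\in Q:=\R^3\times(\R/2\pi\mathbb Z)$. Then $\dot q=gw=w_1g_1+w_2g_2$, and the fields
\begin{align*}
g_1&=\cos\theta\,\partial_{z_1}+\sin\theta\,\partial_{z_2}+\kappa\,\partial_\theta,\qquad g_2=\partial_\kappa,\\
g_3&=[g_2,g_1]=\partial_\theta,\\
g_4&=[g_3,g_1]=-\sin\theta\,\partial_{z_1}+\cos\theta\,\partial_{z_2}
\end{align*}
form a frame on $Q$. Put $R:=(\|a\|^2+s^2)^{1/2}$, $\cM:=\{(q,s)\in Q\times\R\mid R>0\}$ and $\hat w:=(0,1)^\top$. We repeatedly use the following observation.
\begin{itemize}
\item[($*$)] For every continuous $\beta_0:\R_{>0}\to\R_{>0}$ there is a smooth $\eta>0$ with $\eta+|\eta'|\le\beta_0$.
\end{itemize}
Indeed, one can sum a locally finite partition of unity with sufficiently small positive weights.

\begin{lemma}\label{lem:clock}
There are smooth functions $W,\psi:\cM\to\R$ and $C_0>0$ such that $R^2/C_0\le W\le C_0R^2$, $\psi=0$ near $\{s\le0\}$, and
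\begin{equation}\label{eq:clock}
\partial_sW=0\ \Longrightarrow\ s>0,\ \ \langle\nabla_qW,g\Rot(\psi)\hat w\rangle<0 .
\end{equation}
\end{lemma}

\begin{pf}
\emph{Step 1: a first candidate.} On $Q$ let
\[
f:=\|a\|^2-\sqrt{1+\|a\|^2}+3+\cos\theta\ge1
\]
and $X:=\partial_\theta-\langle a,\nabla_a\rangle$. Then $Xf\le-\sin\theta-\|a\|^2$. So $Z:=\{Xf\ge0\}$ is contained in $\{\|a\|\le1,\ -\pi\le\theta\le0\}$, and hence in the interior of the closed ball $B$ of radius $2$ around $(0,-\frac\pi2)$. All critical points of $f$ lie in $Z$.

On $B$, the map $(a,\theta)\mapsto(\exp(\theta)a,\theta)$ sends $X$ to $\partial_\theta$. Compose it with a rotation of $\R^4$ and a contraction. This gives an orientation preserving embedding of $B$ into $\{\|a\|<3\}\subset Q$ which sends $X$ to a positive multiple of $g_2$. By the disc theorem \cite[Thm.~8.3.1]{hirsch}, two orientation preserving embeddings of a closed ball into a connected oriented manifold of the same dimension differ by a compactly supported diffeomorphism. So our embedding extends to a diffeomorphism $\Psi$ of $Q$ which is the identity for $\|a\|\ge3$.

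Let $\tilde f:=f\circ\Psi^{-1}$. Choose a smooth function $\sigma_0$ on $Q$ which equals $-1$ on $\Psi(Z)$ and $1$ outside $\Psi(B)$. For $s>0$ set
\[
W:=s^2\tilde f(a/s,\theta),\qquad\sigma:=\sigma_0(a/s,\theta).
\]
For $\|a\|>3s$ we have $W=\|a\|^2-sR+s^2(3+\cos\theta)$ and $\sigma=1$. These formulas extend $W$ and $\sigma$ smoothly to $\cM$. The function $W$ is positive and homogeneous of degree two in $(a,s)$, so it is comparable to $R^2$. Moreover:
\begin{enumerate}[(a)]
\item if $\|a\|\ge8s$, then $\sigma=1$ and $\partial_sW=-R-s^2/R+2s(3+\cos\theta)<0$;
\item if $\sigma=0$, then $(a/s,\theta)\in\Psi(B\setminus Z)$, so $g_2W<0$;
\item if $s>0$ and $\nabla_qW=0$, then $\sigma=-1$ and $\partial_sW=2W/s>0$.
\end{enumerate}
Let $\cO:=\{\|a\|<8s,\ \sigma\ne0\}$. Call a smooth function on $\cM$ \emph{inner} if its support lies in $\cO$. Such a support is compact over every compact interval of values $s>0$. We claim that there are a smooth $\beta>0$ and inner functions $c_1,\dots,c_4$ with
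\begin{equation}\label{eq:inv}
\sigma\,\partial_sW+\beta\,g_2W+\textstyle\sum_jc_j\,g_jW<0\quad\text{on }\cM .
\end{equation}
Near a point of $\cO$, suitable constants exist by (c), because the $g_j$ form a frame. Near any other point, they exist with all $c_j=0$, by (a) or (b). A partition of unity proves the claim.

\emph{Step 2: removing $c_4$ and then $c_3$.} Let $j\in\{4,3\}$ be the largest index left in \eqref{eq:inv}. Choose an inner $\chi$ equal to $1$ near $\supp c_j$, and put $X_1:=(2c_j/\sigma)g_{j-1}$ and $X_2:=\chi g_1$. Then
\[
c_jg_j=\tfrac\sigma2[X_1,X_2]+\sigma\,g_1(c_j/\sigma)\,g_{j-1}.
\]
So \eqref{eq:inv} reads $\sigma(\partial_sW+\frac12[X_1,X_2]W)+X_0W<0$, where $X_0-\beta g_2$ is a combination of $g_1,\dots,g_{j-1}$ with inner coefficients. For a phase $\tau$ define
\begin{align*}
H(\tau)&:=\sin\tau\,X_1-\cos\tau\,X_2,\\
P_1(\tau)&:=(\cos\tau\,X_1+\sin\tau\,X_2)W,\\
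P_2(\tau)&:=\textstyle\int_0^\tau\big(\tfrac12[X_1,X_2]W-H(t)P_1(t)\big)\,dt .
\end{align*}
We have $\partial_\tau P_1=-HW$. The mean of $HP_1$ over a period is $\frac12[X_1,X_2]W$, so $P_2$ is periodic. Given a smooth $\eta(s)\in(0,1]$, take $\tau=\tau(s)$ with $\tau'=\eta^{-2}$, and set $\tilde W:=W+\eta P_1+\eta^2P_2$. Differentiation gives
\begin{align*}
\partial_s\tilde W+\eta^{-1}H\tilde W&=\partial_sW+\tfrac12[X_1,X_2]W+O(\eta+|\eta'|),\\
X_0\tilde W&=X_0W+O(\eta).
\end{align*}
The error terms vanish outside $\supp\chi$. Their constants are independent of $\eta$ and locally bounded in $s>0$. On $\supp\chi$, the left side of \eqref{eq:inv} is bounded away from zero, locally uniformly in $s>0$. By ($*$) we can choose $\eta$ such that $|\tilde W-W|\le W/2$ and
\[
\sigma\,\partial_s\tilde W+(X_0+\sigma\eta^{-1}H)\tilde W<0 .
\]
This is \eqref{eq:inv} for $\tilde W$, without the index $j$. We rename $\tilde W$ as $W$.

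\emph{Step 3: avoiding one direction.} Now only $c:=(c_1,c_2)$ is left. Let $j_0\approx2.405$ be the first positive zero of the Bessel function $J_0$. The loop $\omega(\tau):=\Rot(j_0\sin\tau)\hat w$ has mean $J_0(j_0)\hat w=0$, so it has a periodic primitive $\omega^*$. Its distance from the ray $\ell:=\R_{\le0}\hat w$ is $\sin j_0>\frac12$.

Choose an inner $\Lambda\ge2\|c\|$, and let $h:=\beta\hat w+c+\Lambda\omega(\tau)$. Then $h\notin\ell$ everywhere. This is clear if $\Lambda=0$. If $\Lambda>0$, then $h\in\ell$ would imply $\|\Lambda\omega\|_\ell\le\|c\|\le\Lambda/2$, which is false. With a new $\eta$ and $\tau'=1/\eta$, put
\[
\tilde W:=W-\eta\,\tfrac\Lambda\sigma\,\langle\nabla_qW,g\,\omega^*(\tau)\rangle .
\]
Then $\sigma\partial_s\tilde W+\langle\nabla_q\tilde W,gh\rangle$ equals the left side of \eqref{eq:inv} up to $O(\eta+|\eta'|)$. As in Step 2, we choose $\eta$ so that it is negative and $|\tilde W-W|\le W/2$.

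Define $\psi\in(-\pi,\pi)$ by $h=\|h\|\Rot(\psi)\hat w$. It is smooth and vanishes outside $\supp\Lambda$. All changes of $W$ were supported in $\cO$, so (a) still holds. Hence $\tilde W$ and $\psi$ satisfy \eqref{eq:clock}. \hfill$\qed$
\end{pf}

\begin{pf}
(Theorem~\ref{thm:wild}.)
\emph{Step 1: an auxiliary system.} Let $v\in\R^2$, $s:=v_2$ and $r:=(\|a\|^2+\|v\|^2)^{1/2}$. Let $\chi_1$ be smooth and nonincreasing, equal to $1$ near $0$ and equal to $0$ on $[1,\infty)$. Define
\[
U(q,v):=C_0R^2+\chi_1(v_1^2/R^2)\,(W-C_0R^2)+v_1^2 ,
\]
where the middle term is zero for $R=0$. On $\{r>0\}$ the function $U$ is smooth and comparable to $r^2$. It satisfies $v_1\partial_{v_1}U\ge2v_1^2$, and $U=W$ for $v_1=0$. The map $\tilde v:=\Rot(\psi(q,\|v\|))v$ is also smooth on $\{r>0\}$.

If $\nabla_vU=0$, then $v_1=0$ and $\partial_sW=0$. By \eqref{eq:clock}, $v=s\hat w$ with $s>0$, and $\langle\nabla_qU,g\tilde v\rangle<0$. A partition of unity now gives a smooth $\nu$ such that the field $\cL$ defined by $\dot q=g\tilde v$, $\dot v=\nu(q,v)$ satisfies $\cL U<0$ on $\{r>0\}$.

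\emph{Step 2: the feedback.} Let $\mu:\R_{>0}\to\R_{>0}$ be smooth and nondecreasing, and set $w:=\mu(r)\tilde v$. The map $(q,v)\mapsto(q,\tilde v)$ is a diffeomorphism of $\{r>0\}$ which preserves $r$. The subsequent scaling is radial, with
\begin{equation}\label{eq:scale}
\partial w/\partial\tilde v=\mu I+\mu'\tilde v\tilde v^\top/r\succeq\mu I .
\end{equation}
So $(q,v)\mapsto(q,w)$ is a diffeomorphism from $\{r>0\}$ onto $\{e\ne0\}$. Since $\|e\|/r$ lies between $1$ and $\mu(r)$, the norm $\|e\|$ tends to $0$ or $\infty$ exactly when $r$ does. The diffeomorphism carries $\mu\cL$ to \eqref{eq:car} with
\[
u=\mu^2\,\cL\tilde v+\mu\mu'\,(\cL r)\,\tilde v .
\]
Suppose that $\mu,\mu'\le1$ on $(0,1]$. There is a continuous $C_1$ on $(0,1]$, independent of $\mu$, such that for $r\le1$
\[
\|u\|+\|D_{(q,v)}u\|\le C_1(r)\big(\mu^2+\mu\mu'+\mu'^2+\mu|\mu''|\big)
\]
and, by \eqref{eq:scale}, the inverse diffeomorphism has derivative bounded by $C_1(r)/\mu$.

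Take $\mu=\zeta^2$ with $\zeta(r)=\int_0^r\eta$. Here $\eta$ is given by ($*$) for a nondecreasing $\beta_0\le\frac12$. Then $\zeta,\zeta',|\zeta''|\le\beta_0$ on $(0,1]$, and the bracket above is at most $11\mu\beta_0^2$. Choose $\beta_0$ such that $(1+C_1)\beta_0\to0$ as $r\to0$. Then $u$ and $D_{(q,w)}u$ tend to zero as $e\to0$. Setting $u=0$ on $\cA$ gives a $C^1$ feedback.

\emph{Step 3: the Lyapunov function.} As a function of $(q,w)$, extended by zero to $\cA$, $U$ is continuous, proper on $Q\times\R^2$ and positive definite. Outside $\cA$ it is smooth with $\dot U<0$. Choose a smooth $\lambda(t)\ge1/t$ on $\R_{>0}$ with $\lambda(U)\dot U\le-1$. Then $U_1:=\exp\int_1^U\lambda$ has the same properties and satisfies $\dot U_1\le-U_1$.

Finally let $V:=\int_0^{U_1}\zeta_1$, where $\zeta_1$ is positive, smooth and nondecreasing on $\R_{>0}$. As in Step 2, we choose $\zeta_1$ so small near zero that $\zeta_1(U_1)\nabla U_1\to0$ as $e\to0$. Then $V$ is $C^1$ and $\dot V\le-\zeta_1(U_1)U_1\le-V$. The bounds $\alpha_1,\alpha_2$ exist because $V$ is continuous, positive definite and proper. \hfill$\qed$
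\end{pf}

\section{Conclusions and outlook}

The explicit unicycle design of \cite{lanza} depends on the ability to turn on the spot. A car satisfies the same Lyapunov inequalities for set-points with straight wheels, but no tame function does, whichever continuous time-invariant feedback is used. Neither a weak Lyapunov function nor additional controller states with a compact convex polytope as target remove the obstruction. A polynomial or neural design for a car must therefore give up one of our hypotheses. For example, it can accept a fixed accuracy, or use time-varying or hybrid feedback for the plant itself.

Two questions remain open. We do not know whether the order $1/\delta$ in Proposition~\ref{prop:poly} is attained. We also do not know whether a tame feedback can stabilize the car, although by Corollary~\ref{cor:main} its closed loop could not have a tame, locally Lipschitz Lyapunov function.

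\end{document}
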